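# Online Clustering of Bandits without a Common Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Online clustering of bandits pools the observations of users who respond alike. Recent work avoids feature diversity by grouping users whose expected rewards agree on the available actions, but it offers all users the same actions. We ask what remains when each user has a personal action set. Agreement is then no longer transitive, pairwise tests can miss every conflict, and finding even two separated clusters is NP-hard. We show that observations can be pooled without finding the clusters. For $C$ separated clusters in $\mathbb R^d$ and action sets of rank at most $B$, the optimal leading term of the regret over $T$ rounds is $\widetilde\Theta(\sqrt{BdCT})$, however many users there are. We attain it in polynomial time when the dimension or the inverse gap is bounded. When only $C$ is bounded and no user fits two clusters, a second algorithm, `RATIO`, runs in polynomial time and keeps the leading term independent of the number of users. For gaps of order $d^{-1/2}$, that term is $d^{O(C)}\sqrt T$. Under the noisy XOR assumption, every polynomial-time algorithm must pay $d^{\Omega(C)}\sqrt T$.

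## 1 Introduction

A service with $N$ users can run one linear bandit per user (Abbasi-Yadkori et al., 2011), at a regret proportional to $\sqrt{NT}$. Online clustering of bandits replaces $N$ by the number $C$ of distinct user types (Gentile et al., 2014). Its classical analyses assume that the features shown to each user cover every direction of $\mathbb R^d$.

Anonymous (2027) removes this assumption. Two users belong to the same *observable cluster* if their parameters have the same projection onto the span of the actions. The algorithm `TRIBE` explores a basis of this span, tests users in pairs, and pools those it cannot separate. Its regret has leading term $\widetilde O(d\sqrt{CT})$.

This construction uses one span for the whole population. In practice, language, location and candidate retrieval give different users different actions. Each user then reveals a different projection of a parameter, and two users may have no observable direction in common. This raises our question: *can observable clusters still be exploited when what is observable depends on the user?* Our contributions are as follows.

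- **Failure of cluster recovery.** Three users in the plane suffice to make pairwise testing incur linear regret. Recovering two clusters with gap $1/d$ is NP-hard, even from exact expected rewards (Proposition 1).
- **The optimal leading term.** With cluster gap $\Delta$, our algorithm `ANCHOR` has regret $\widetilde O(\sqrt{BdCT}+NB/\Delta^2)$ under arbitrary arrivals. The first term is optimal (Theorem 1 and Proposition 2).
- **Efficient pooling without recovery.** For fixed $C$ and no ties between clusters, `RATIO` runs in polynomial time and has leading term $(d/\Delta)^{O(C)}\sqrt T$. It learns the map from a user's exploration statistics to that user's parameter as a ratio of polynomials (Theorem 2).
- **The price of efficiency.** Under the noisy XOR assumption, for even $C$ and $N\le d^{(C+1)/2-\zeta}$ with $\zeta>0$, polynomial-time algorithms cannot beat separate learning in the worst case by more than logarithmic factors. A polynomial gap between statistical and computational rates therefore appears already at $C=2$ (Theorem 3).

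## 2 Related Work

Existing guarantees for clustering of bandits use diverse features (Gentile et al., 2014, 2017; Li et al., 2025) or a common action set (Cherkaoui et al., 2025; Anonymous, 2027). The time-varying extension in Anonymous (2027) draws all users' actions from one distribution. Context-lumpable bandits also have common actions, and their optimal gap-free regret contains $\sqrt{NT}$ (Lee et al., 2023; Lu & Zhang, 2026). We know of no earlier bound for arbitrary personal action sets whose leading term is independent of $N$.

The corresponding offline problem is mixed linear regression with batches. The efficient methods of Kong et al. (2020) and Jain et al. (2023) assume isotropic or well-conditioned covariates. Kim (2026) drops eigenvalue lower bounds for one majority group with outliers. With arbitrary covariates, recovering two components is NP-hard (Yi et al., 2014). Proposition 1 shows that this persists under our gap condition.

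We use several established tools. Action selection follows the reduction to regression of Foster & Rakhlin (2020), with the reweighted design of Zhu et al. (2022). `ANCHOR` combines specialists (Freund et al., 1997) with a perceptron cover (Zhang, 2002). `RATIO` starts from inverse-distance interpolation (Shepard, 1968) and from the product polynomials of algebraic subspace clustering (Vidal et al., 2005). Its update is an online Newton step (Hazan et al., 2007) with the prediction inside the regressor, as in output-error identification (Landau, 1976). The new point is that this combination predicts at a fast rate without factoring the polynomial, and hence without any identifiability condition.

Noisy XOR is a standard source of hardness in learning (Daniely, 2016; Bangachev et al., 2024). Our reduction uses the description of parity by odd Hamming weights (see de Wolf, 2003) and a sampling step in the style of Ma & Wu (2015).

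## 3 Preliminaries

### 3.1 Notation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, let $e_j$ be the coordinate vectors, and let $\|v\|_A^2=v^\top Av$. Matrices and tensors are treated as vectors under the Frobenius inner product. The map $\operatorname{clip}$ projects onto $[-1,1]$. The notation $\widetilde O$ hides logarithms of $N,d,T$ and $1/\Delta$, and independence of $N$ is meant up to these logarithms.

### 3.2 Problem Formulation

User $i\in[N]$ has an unknown parameter $\theta_i^\star\in\mathbb B$ and a known set $\mathcal A_i\subset\mathbb B$ of at most $K$ arms. We are given a basis $\mathcal B_i\subseteq\mathcal A_i$ of its span, of size $1\le B_i\le B\le d$. Define

$$\|v\|_i^2=\frac1{B_i}\sum_{x\in\mathcal B_i}(x^\top v)^2 .$$

In round $t$ a user $u_t$ arrives, possibly chosen as a function of the past. The learner plays $x_t\in\mathcal A_{u_t}$ and observes $y_t=x_t^\top\theta^\star_{u_t}+\epsilon_t$. Given the past, $u_t$ and $x_t$, the noise is 1-sub-Gaussian. The regret is

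$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal A_{u_t}}(x-x_t)^\top\theta^\star_{u_t}.$$

A vector $v$ *explains* user $i$ if $\|v-\theta_i^\star\|_i=0$. Equivalently, $v$ gives the correct expected reward on every arm of that user.

**Definition 1 (Observable clusters with personal arms).** Let $0<\Delta\le2$. An instance is *$(C,\Delta)$-clustered* if there are centers $\vartheta_1,\dots,\vartheta_C\in\mathbb B$ such that

1. every user is explained by some center, and
2. $\|\vartheta_c-\theta_i^\star\|_i\ge\Delta$ whenever $\vartheta_c$ does not explain $i$.

It is *tie-free* if the centers can be chosen so that, in addition, exactly one explains each user.

With a common arm set and basis, the observable parameters of Anonymous (2027) are tie-free centers, and $\Delta$ is the minimum observable cluster gap of that paper. With personal arms, the clusters become much harder to find.

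**Proposition 1 (Obstacles to recovery).**

*(i) There is a tie-free $(2,3/4)$-clustered instance with three users in $\mathbb R^2$ in which every two users have a common explanation in $\mathbb B$. Yet acting greedily on any nonzero vector costs regret 1 per round for some user.*

*(ii) Given all expected rewards exactly, it is NP-hard to find the centers, or the induced partition, of a tie-free $(2,1/d)$-clustered instance.*

Part (i) gives linear regret for `TRIBE` run with personal bases, as shown in Appendix A.1.

## 4 Algorithms

Both algorithms take $C$ and $\Delta$ as inputs. They share their exploration, action selection and least-squares update, and differ in how they forecast the served user's parameter.

**Basis exploration.** During the first $nB_i$ visits of user $i$, play each arm of $\mathcal B_i$ exactly $n$ times. Let $\widehat\mu_{i,x}$ be the clipped sample means, and define the *misfit*

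$$M_i(v)=\Big(\frac1{B_i}\sum_{x\in\mathcal B_i}(x^\top v-\widehat\mu_{i,x})^2\Big)^{1/2}.$$

All later visits are *adaptive rounds*. Put $\Lambda=\log(2NBT)$ and $\eta=\sqrt{2\Lambda/n}$. Call an explored user *accurate* if each $\widehat\mu_{i,x}$ is within $\eta$ of $x^\top\theta_i^\star$. For such a user, the triangle inequality gives

$$\big|M_i(v)-\|v-\theta_i^\star\|_i\big|\le\eta\qquad\text{for all }v. \tag{1}$$

Let $\mathcal T$ consist of the adaptive rounds before the first one that serves an inaccurate user. Whether $t\in\mathcal T$ is determined before $x_t$ is drawn.

**Action selection.** Given a forecast $\widehat\theta_t$ for user $i=u_t$, let $\widehat x$ be a greedy arm. For a parameter $\gamma>0$, set

$$\Gamma(x)=(\widehat x-x)^\top\widehat\theta_t,\qquad \widetilde x=x/\sqrt{1+\gamma\Gamma(x)}.$$

Compute a distribution $\rho$ on $\mathcal A_i$ such that

$$\widetilde x\widetilde x^\top\preceq 2B\sum_{z\in\mathcal A_i}\rho(z)\widetilde z\widetilde z^\top\qquad\text{for all }x\in\mathcal A_i. \tag{2}$$

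This is a 2-approximate G-optimal design. It exists by the Kiefer–Wolfowitz theorem and can be found in polynomial time (Lattimore & Szepesvári, 2020, Chapter 21). Play each $x$ with probability $\rho(x)/(1+\gamma\Gamma(x))$, and give the remaining probability to $\widehat x$.

Write $\widehat y_t=x_t^\top\widehat\theta_t$ for the prediction and $r_t=x_t^\top\theta^\star_{u_t}-\widehat y_t$ for its error.

**Lemma 1 (From prediction to regret).** *If $\mathbb E\sum_{t\in\mathcal T}r_t^2\le S$ and $\gamma=\sqrt{T/(BS)}$, then*

$$\operatorname{Reg}(T)\le4\sqrt{BST}+2NBn+2 .$$

**Projected least squares.** A learner in $\mathbb R^D$ starts from $w=0$ and $A=I$. In each step, it first projects $w$ onto a closed convex set $\mathcal K_t$ in the norm $\|\cdot\|_A$, obtaining $w_t$. It then receives a regressor $g_t$ and a residual $\xi_t$, and updates

$$A\leftarrow A+g_tg_t^\top,\qquad w\leftarrow w_t+\xi_tA^{-1}g_t .$$

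**Lemma 2 (Least-squares potential).** *Consider the steps a learner takes in $\mathcal T$. Suppose that a fixed $w^\star$ lies in every $\mathcal K_t$, that $\|g_t\|\le1$, and that $\xi_t=\bar\xi_t+\epsilon_t$. Put $h_t=\langle w^\star-w_t,g_t\rangle$. If $\mathcal K_t$, $g_t$ and $\bar\xi_t$ are determined before $\epsilon_t$, and $|\bar\xi_t|,|h_t|\le2$, then*

$$\mathbb E\sum_t\big(2h_t\bar\xi_t-h_t^2\big)\le\|w^\star\|^2+5D\log(1+T).$$

**Pools indexed by parameters.** `ANCHOR` compares users with candidate parameters, so it needs no overlap between arm sets. Let $\mathcal V$ be the smaller of two sets:

- the grid $\frac{\Delta}{4\sqrt d}\mathbb Z^d\cap[-1,1]^d$;
- all sums of at most $16/\Delta^2$ vectors $\pm\frac\Delta4x$, with $x\in\bigcup_i\mathcal B_i$ and repetitions allowed.

Comparing them by their size bounds, we obtain

$$|\mathcal V|\le V_{\max}:=\min\big\{(1+8\sqrt d/\Delta)^d,\ (2NB+1)^{16/\Delta^2}\big\}. \tag{3}$$

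> **Algorithm 1: `ANCHOR`.** Each $v\in\mathcal V$ has a learner in $\mathbb R^d$ and a weight, initially 1. In an adaptive round with user $i$:
>
> 1. Call $v$ active if $M_i(v)<\Delta/2$. Project each active learner onto $\{w:|x^\top w|\le1\text{ for all }x\in\mathcal A_i\}$, obtaining $w_{t,v}$.
> 2. Let $\widehat\theta_t$ be the weighted average of these vectors, or 0 if none is active. Select $x_t$ and observe $y_t$.
> 3. Update each active learner with regressor $x_t$ and residual $y_t-x_t^\top w_{t,v}$.
> 4. Multiply each active weight by $\exp(-(y_t-x_t^\top w_{t,v})^2/4)$. Rescale the active weights to restore their total.

**Pooling through a ratio.** `RATIO` avoids this enumeration. Fix an integer $q\ge2$. If the centers were known, we could average them with weights proportional to $M_i(\vartheta_c)^{-2q}$. Almost all the weight would fall on the center that explains $i$. Clearing denominators, this average is

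$$\bar\theta_i=\frac{\sum_c\omega_{ic}\vartheta_c}{\sum_c\omega_{ic}},\qquad \omega_{ic}=\prod_{c'\ne c}\big(M_i(\vartheta_{c'})/2\big)^{2q}. \tag{4}$$

Both its numerator and its denominator are linear in the known vector

$$\phi_i=G_i^{\otimes q(C-1)},\qquad G_i=\frac1{2B_i}\sum_{x\in\mathcal B_i}(x,-\widehat\mu_{i,x})(x,-\widehat\mu_{i,x})^\top .$$

We learn these two linear maps jointly, without requiring that they come from any set of centers.

> **Algorithm 2: `RATIO`.** Keep one learner, whose state is a matrix with $d+1$ rows and one column per entry of $\phi_i$. Its dimension is $D=(d+1)^{2q(C-1)+1}$. In an adaptive round with user $i$:
>
> 1. Writing $w\phi_i=(a,b)\in\mathbb R^d\times\mathbb R$, project onto the cone $\{w:|x^\top a|\le b\text{ for all }x\in\mathcal A_i\}$.
> 2. With $(a,b)=w_t\phi_i$, set $\widehat\theta_t=a/b$, or 0 if $b=0$. Select $x_t$ and observe $y_t$.
> 3. Update with regressor $g_t=2^{-1/2}(x_t,-\widehat y_t)\phi_i^\top$ and residual $y_t-\widehat y_t$.

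## 5 Main Results

### 5.1 Regret Analysis

In both upper bounds, $\gamma$ is chosen as in Lemma 1, with $S$ given by Eq. (5) or Eq. (8) in the appendix.

**Theorem 1 (Regret of `ANCHOR`).** *With $n=\lceil128\Lambda/\Delta^2\rceil$, on every $(C,\Delta)$-clustered instance,*

$$\operatorname{Reg}(T)=\widetilde O\big(\sqrt{BdCT}+NB/\Delta^2\big).$$

Knowledge of the gap can be removed. For $p\in(1/2,1)$ and $T\ge NB$, run the algorithm with $\Delta_0=(NB/T)^{(1-p)/2}$. Either $\Delta\ge\Delta_0$ and the theorem applies, or $T<NB\Delta^{-2/(1-p)}$. The regret is therefore

$$\widetilde O\big(\sqrt{BdCT}+(NB)^pT^{1-p}+NB\Delta^{-2/(1-p)}\big).$$

This extends the rate of `TRIBE` to personal arms and arbitrary arrivals, although our algorithm uses $C$ to tune $\gamma$.

**Proposition 2 (Optimality of the leading term).** *Let $2\le B\le d$, $N\ge Cd$, $T\ge Cd^2$ and $\Delta\le1/(2C\sqrt B)$. Every algorithm has $\operatorname{Reg}(T)\ge\sqrt{BdCT}/12$ on some tie-free $(C,\Delta)$-clustered instance.*

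**Theorem 2 (Regret of `RATIO`).** *Let $C,q\ge2$, $p=q/(q+1)$, $H=\Lambda(4/\Delta)^C$ and $n=\lceil H(T/(NBH))^{1-p}\rceil$. On every tie-free $(C,\Delta)$-clustered instance,*

$$\operatorname{Reg}(T)=\widetilde O\Big((8d/\Delta)^{q(C-1)}\sqrt{BdCT}+C\sqrt B\,(NBH)^pT^{1-p}\Big).$$

For $q=2$, the population enters polynomially only through a term of order $N^{2/3}T^{1/3}$.

### 5.2 Computational Analysis

Each projection is a convex quadratic program with $2K$ linear constraints, which we treat as solved exactly. A round of `ANCHOR` costs $V_{\max}\operatorname{poly}(K,d)$. By Eq. (3), this is polynomial in $N,K,d,1/\Delta$ whenever $d$ or $1/\Delta$ is bounded, regardless of $C$.

A round of `RATIO` costs $\operatorname{poly}(K,(d+1)^{qC})$. For two clusters, its running time and leading coefficient are thus polynomial on a class where recovery is NP-hard.

The exponent of $d$ in that coefficient must grow linearly with $C$, under the following standard assumption (Feige, 2002; Alekhnovich, 2003). Kothari et al. (2017) give supporting sum-of-squares lower bounds.

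**Assumption 1 (Noisy XOR).** *Fix $k\ge3$ and $\zeta>0$. Draw at most $m^{k/2-\zeta}$ independent uniform $k$-subsets $J_i\subseteq[m]$, each with a label $\ell_i\in\{\pm1\}$. In the null case, the labels are independent and uniform. In the planted case, $s\in\{\pm1\}^m$ is uniform and $\ell_i$ is $\prod_{j\in J_i}s_j$, flipped independently with probability $1/4$. Every randomized polynomial-time test has distinguishing advantage at most $1/8$ for all large $m$.*

**Theorem 3 (Computational lower bound).** *Suppose Assumption 1 holds. Fix an even $C\ge2$ and rationals $0<\nu<(C+1)/2$ and $\tau\ge\nu+2$. Let*

$$d=3m+1,\qquad N=\lfloor d^\nu\rfloor,\qquad T=\lfloor d^\tau\rfloor,\qquad \Delta=\frac1{2C\sqrt d}.$$

*For every polynomial-time algorithm and all large $m$, there is a tie-free $(C,\Delta)$-clustered instance with $K=2$, $B=1$ and IID uniform arrivals on which*

$$\operatorname{Reg}(T)\ge\frac1{40}\sqrt{NT/\log N}.$$

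Separate learning achieves $\widetilde O(\sqrt{NT})$ on these instances. To compare the three theorems, consider guarantees of the form

$$\widetilde O(d^{\,a}\sqrt T)+\operatorname{poly}(N,d)\,T^{1/2-c},\qquad c>0,$$

for fixed even $C$, $B=1$ and this value of $\Delta$. Theorem 1 gives $a=1/2$ without a time limit. In polynomial time, the best exponent satisfies

$$\frac{C+1}4\le a\le3C .$$

The upper bound is Theorem 2 with $q=2$. The lower bound follows from Theorem 3 by taking $\nu$ close to $(C+1)/2$ and $\tau$ large enough to make the second term negligible. With a common arm set, by contrast, `TRIBE` attains a coefficient linear in $d$ in polynomial time for every $C$.

## 6 Conclusion

With personal action sets, observable clusters remain statistically useful even though they can be hard to recover. Their cost is computational. Under the noisy XOR assumption, with gaps of order $d^{-1/2}$, efficient pooling has leading term $d^{\Theta(C)}\sqrt T$. We have not determined the constant in this exponent, or whether Theorem 2 extends to instances with ties. Our results are theoretical, and the lifted dimension of `RATIO` is large unless $d$ and $C$ are small.

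## A Missing Proofs

### A.1 Proof of Proposition 1

**Part (i).** Take unit vectors $z_1,z_2,z_3\in\mathbb R^2$ with sum zero, so that $z_i^\top z_j=-1/2$ for $i\ne j$. Let $\mathcal A_i=\{\pm z_i\}$ and $\theta_i^\star=z_i/2$. The vector $-z_l$ explains both users other than $l$. The centers $-z_3$ and $z_3/2$ are tie-free, with nonzero distances $3/2$ and $3/4$.

For $v\ne0$, the numbers $z_i^\top v$ sum to zero and are not all zero. Hence one is negative, and that user's greedy arm $-z_i$ has regret 1.

Now run `TRIBE` with uniform arrivals and Gaussian noise. On its confidence event, a user's ellipsoid contains every explanation in $\mathbb B$, so no edge is deleted. All users then share one estimate, which is almost surely nonzero. The confidence bonuses of $z_i$ and $-z_i$ coincide, so the algorithm acts greedily. While the graph is complete, its expected regret is at least $1/3$ per adaptive round.

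**Part (ii).** Two-coloring a 3-uniform hypergraph on $[d]$ is NP-hard (Lovász, 1973). Create a one-armed user for each vector $\pm e_j/2$, and for each vector $\pm\frac12\sum_{j\in J}e_j$ with $J$ an edge. Give every arm expected reward $1/(2d)$.

Two vectors explain all the vertex users exactly when they are $\pm s/d$ for some $s\in\{\pm1\}^d$. They also explain the users of edge $J$ exactly when $|\sum_{j\in J}s_j|=1$, that is, when $J$ is not monochromatic. For a proper coloring, the wrong center always predicts $-1/(2d)$, so the instance is tie-free with gap $1/d$. Thus the centers yield a coloring. A valid partition yields the centers by solving two linear systems. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The exploration noise of a pair $(i,x)$ is a sum of at most $n$ noise terms at predictable times, so it is $\sqrt n$-sub-Gaussian. Its absolute value exceeds $n\eta$ with probability at most $2e^{-\Lambda}=1/(NBT)$. Hence some explored user is inaccurate with probability at most $1/T$. The rounds outside $\mathcal T$ therefore contribute at most $2NBn+2$.

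Fix $t\in\mathcal T$ and condition on the past and $u_t$. Let $x^\star$ be optimal, $z=\theta^\star_{u_t}-\widehat\theta_t$ and $\sigma^2=\mathbb E(x_t^\top z)^2$. The selection rule and Eq. (2) give

$$\mathbb E\,\Gamma(x_t)\le1/\gamma,\qquad (z^\top x^\star)^2\le2B\big(1+\gamma\Gamma(x^\star)\big)\sigma^2 .$$

By the AM–GM inequality,

$$z^\top x^\star\le\frac1\gamma+\Gamma(x^\star)+\frac{B\gamma\sigma^2}2,\qquad |\mathbb E\,x_t^\top z|\le\frac1{2\gamma}+\frac{\gamma\sigma^2}2 .$$

The conditional regret is therefore

$$z^\top x^\star-\Gamma(x^\star)+\mathbb E\,\Gamma(x_t)-\mathbb E\,x_t^\top z\le\frac3\gamma+B\gamma\sigma^2 .$$

Summing over $\mathcal T$ gives at most $3T/\gamma+B\gamma S=4\sqrt{BST}$. ∎

*Proof of Lemma 2.* Projection does not increase $\|w-w^\star\|_A$. Let $A'$ and $w'$ be the updated state. Expanding the square gives

$$\|w'-w^\star\|_{A'}^2=\|w_t-w^\star\|_A^2+h_t^2-2h_t\xi_t+\xi_t^2\,g_t^\top(A')^{-1}g_t .$$

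Conditionally on everything before $\epsilon_t$, the residual $\xi_t$ has mean $\bar\xi_t$ and second moment at most 5. Moreover,

$$g_t^\top(A')^{-1}g_t=1-\frac{\det A}{\det A'}\le\log\frac{\det A'}{\det A}.$$

Take expectations and telescope. The final matrix has eigenvalues at most $1+T$, which gives the claim. ∎

### A.3 Proof of Theorem 1

**Covering.** Each center $\vartheta_c$ has a point $v_c\in\mathcal V$ with $\|v_c-\vartheta_c\|_i\le\Delta/4$ for all $i$. For the grid, round the coordinates toward zero.

For the second set, put $\alpha=\Delta/4$ and start from $v=0$. While some basis arm has $|x^\top(\vartheta_c-v)|>\alpha$, add $\pm\alpha x$ with the sign of this inner product. Each step reduces $\|\vartheta_c-v\|^2$ by more than $\alpha^2$. The process therefore stops within $16/\Delta^2$ steps.

**Purity of the pools.** Our choice of $n$ gives $\eta\le\Delta/8$. For an accurate user $i$, Eq. (1) gives $M_i(v_c)\le3\Delta/8$ if $\vartheta_c$ explains $i$, and $M_i(v_c)\ge5\Delta/8$ otherwise.

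Let $\mathcal T_c\subseteq\mathcal T$ be the rounds in which $v_c$ is active. These are exactly the rounds of $\mathcal T$ in which $\vartheta_c$ explains the user, so the sets $\mathcal T_c$ cover $\mathcal T$. Write $r_{t,v}=x_t^\top(\theta^\star_{u_t}-w_{t,v})$. Lemma 2 applies to the learner at $v_c$ with $w^\star=\vartheta_c$ and $h_t=\bar\xi_t=r_{t,v_c}$. Thus

$$\mathbb E\sum_{t\in\mathcal T_c}r_{t,v_c}^2\le1+5d\log(1+T).$$

**Aggregation.** Let $\pi_v$ be the normalized active weights in a round $t\in\mathcal T$. After canceling the common factor $e^{-\epsilon_t^2/4}$, each active weight is multiplied by

$$Z_t^{-1}e^{-\epsilon_tr_{t,v}/2-r_{t,v}^2/4},\qquad Z_t=\sum_v\pi_ve^{-\epsilon_tr_{t,v}/2-r_{t,v}^2/4}.$$

Let $\mathbb E_t$ integrate over $\epsilon_t$. Since $|r_{t,v}|\le2$ and $r_t=\sum_v\pi_vr_{t,v}$,

$$\mathbb E_tZ_t\le\sum_v\pi_ve^{-r_{t,v}^2/8}\le1-\frac1{16}\sum_v\pi_vr_{t,v}^2\le1-\frac{r_t^2}{16}.$$

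By Jensen's inequality, the logarithm of an active weight increases in expectation by at least $r_t^2/16-r_{t,v}^2/4$. No weight exceeds the conserved total $|\mathcal V|$. Hence

$$\mathbb E\sum_{t\in\mathcal T_c}r_t^2\le4\,\mathbb E\sum_{t\in\mathcal T_c}r_{t,v_c}^2+16\log|\mathcal V| .$$

Summing over $c$ shows that Lemma 1 applies with

$$S=C\big(4+20d\log(1+T)+16\log|\mathcal V|\big). \tag{5}$$

By Eq. (3), $S=\widetilde O(Cd)$, which proves the theorem. ∎

### A.4 Proof of Proposition 2

We use a direct sum of the standard hypercube construction (Lattimore & Szepesvári, 2020, Chapter 24). Put $b=B-1$ and $m=\lfloor(d-1)/b\rfloor$, and choose $m$ disjoint blocks of $b$ coordinates in $[d-1]$.

For $c\in[C]$ and $l\in[m]$, user $(c,l)$ has the arm $e_d$ and all vectors supported on block $l$ with entries $\pm b^{-1/2}$. These users arrive uniformly. Any further users are copies that never arrive. The noise is standard Gaussian, and user $(c,l)$ has parameter

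$$\vartheta_c=-\frac c{2C}e_d+\delta\sqrt b\,s_c,\qquad \delta=\frac12\sqrt{mC/T}.$$

Here $s_c$ has independent uniform signs on the blocks and zeros elsewhere. Then $\|\vartheta_c\|^2\le1/4+C(mb)^2/(4T)\le1$. Every basis contains $e_d$, so the instance is tie-free with gap at least $1/(2C\sqrt B)$.

The arm $e_d$ reveals nothing about the signs and earns less than a uniformly random cube arm. We may therefore assume it is never played. Flipping one sign changes the law of the history by relative entropy at most $2\delta^2T/(mC)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

The current user is independent of the history, so each sign of the played arm is wrong with probability at least $1/4$. Each wrong sign costs $2\delta$. Using $mb\ge(d-1)/2$, the average regret is at least

$$\frac{Tb\delta}2=\frac b4\sqrt{mCT}\ge\frac1{12}\sqrt{BdCT}.\qquad∎$$

### A.5 Proof of Theorem 2

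If $T<NBH$, then $\operatorname{Reg}(T)\le2T\le2(NBH)^pT^{1-p}$. Assume now that $T\ge NBH$. Then $n\ge H$, so $\eta^2\le2(\Delta/4)^C\le\Delta^2/8$ and $\eta\le\Delta/2$.

**One comparator for all users.** Let $Z_c=\frac12(\vartheta_c,1)(\vartheta_c,1)^\top$. Both $G_i$ and $Z_c$ have Frobenius norm at most 1, and

$$\langle G_i,Z_c\rangle=M_i(\vartheta_c)^2/4 .$$

The tensor $\psi_c=\bigotimes_{c'\ne c}Z_{c'}^{\otimes q}$ therefore has norm at most 1 and satisfies $\langle\psi_c,\phi_i\rangle=\omega_{ic}\in[0,1]$. Define

$$w^\star=\frac{\sqrt2}C\sum_c(\vartheta_c,1)\psi_c^\top,\qquad \kappa_i=\frac1C\sum_c\omega_{ic}\le1 .$$

The matrix $w^\star$ is deterministic and has norm at most 2. It belongs to every user's cone, because $\omega_{ic}\ge0$ and $|x^\top\vartheta_c|\le1$.

**Accuracy of the comparator.** Fix $t\in\mathcal T$, put $i=u_t$, and let $\vartheta_o$ be the unique center that explains $i$. By Eq. (1), $M_i(\vartheta_o)\le\eta$, and $M_i(\vartheta_c)\ge\Delta/2$ for $c\ne o$. Consequently,

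$$\kappa_i\ge\frac{\omega_{io}}C\ge\kappa_0:=\frac1C\Big(\frac\Delta4\Big)^{2q(C-1)} .$$

In particular, $\bar\theta_i$ in Eq. (4) is well defined and lies in $\mathbb B$. For $c\ne o$,

$$\omega_{ic}\le(\eta/2)^{2q},\qquad \frac{\omega_{ic}}{\omega_{io}}=\Big(\frac{M_i(\vartheta_o)}{M_i(\vartheta_c)}\Big)^{2q}\le(2\eta/\Delta)^{2q}.$$

Let $\beta_t=x_t^\top(\bar\theta_i-\theta_i^\star)$ be the comparator's bias. The center $\vartheta_o$ contributes no error on any arm of user $i$, and each other center contributes at most 2. Thus $\kappa_i|\beta_t|\le2(\eta/2)^{2q}$ and $|\beta_t|\le2C(2\eta/\Delta)^{2q}$. Multiplying these bounds gives

$$\kappa_i\beta_t^2\le4C(\eta^2/\Delta)^{2q}. \tag{6}$$

**Learning the ratio.** Let $(a,b)=w_t\phi_i$. The cone constraint gives $|\widehat y_t|\le1$ and $x_t^\top a=b\widehat y_t$, including when $b=0$. Hence $\|g_t\|\le1$ and $\langle w_t,g_t\rangle=0$. Since $w^\star\phi_i=\sqrt2\,\kappa_i(\bar\theta_i,1)$, we obtain

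$$h_t=\langle w^\star,g_t\rangle=\kappa_i(x_t^\top\bar\theta_i-\widehat y_t)=\kappa_i(r_t+\beta_t).$$

The residual is $r_t+\epsilon_t$, and $|r_t|,|h_t|\le2$. Because $\kappa_i^2\le\kappa_i$,

$$2h_tr_t-h_t^2\ge\kappa_i\big(2(r_t+\beta_t)r_t-(r_t+\beta_t)^2\big)=\kappa_i(r_t^2-\beta_t^2). \tag{7}$$

The weight in Eq. (7) is the comparator's denominator. No lower bound on the learned denominator $b$ is needed. Lemma 2 and Eqs. (6) and (7) now give

$$\kappa_0\,\mathbb E\sum_{t\in\mathcal T}r_t^2\le4+5D\log(1+T)+4CT(\eta^2/\Delta)^{2q}.$$

**Regret.** Since $(4/\Delta)^{C-1}\eta^2/\Delta=H/(2n)$, Lemma 1 applies with

$$S=C(4/\Delta)^{2q(C-1)}\big(4+5D\log(1+T)\big)+C^2T(H/n)^{2q}. \tag{8}$$

The choice of $n$ gives $T(H/n)^q\le(NBH)^pT^{1-p}$ and $NBn\le2(NBH)^pT^{1-p}$. Therefore

$$\operatorname{Reg}(T)\le4\Big(\frac4\Delta\Big)^{q(C-1)}\sqrt{BCT\big(4+5D\log(1+T)\big)}+(4C\sqrt B+4)(NBH)^pT^{1-p}+2 .$$

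Substituting $D\le(2d)^{2q(C-1)+1}$ completes the proof. ∎

### A.6 Proof of Theorem 3

Put $L=\lceil2T/N\rceil$ and $\delta=1/\lceil10\sqrt{L\log N}\rceil$. For large $m$, we have $L\ge m^2$, $\delta\le1/m$ and

$$\frac{\delta T}2\ge\frac1{40}\sqrt{NT/\log N}.$$

Suppose that, for infinitely many $m$, some polynomial-time algorithm has regret at most $\delta T/2$ on all the stated instances. We build a test for $N$ noisy XOR samples with $k=C+1$. Since $\nu<k/2$, this sample size is covered by Assumption 1.

**Users and centers.** For the sample with $J_i=\{j_0<j_1<\dots<j_C\}$, let

$$z_i=\frac1C\big(e_{j_0},\ e_{j_1},\ e_{j_2}+\dots+e_{j_C},\ 1\big)\in\mathbb R^{3m+1},\qquad \mathcal A_i=\{\pm z_i\}.$$

Then $\|z_i\|^2=(C+2)/C^2\le1$. Given the secret $s$, put $\alpha=1/(2\sqrt m)$. For $\sigma\in\{\pm1\}$ and $h\in\{1,3,\dots,C-1\}$, define

$$\vartheta_{\sigma,h}=\big(-\sigma C\delta s,\ \sigma\alpha s,\ \alpha s,\ -\alpha(C-2h)\big).$$

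These are $C$ centers. Their squared norms are at most $C^2\delta^2m+1/2+C^2/(4m)$, which is at most 1 for large $m$.

Let $h_\sigma$ count the negative entries among $\sigma s_{j_1},s_{j_2},\dots,s_{j_C}$. Then

$$z_i^\top\vartheta_{\sigma,h}=-\sigma\delta s_{j_0}+\frac{2\alpha}C(h-h_\sigma).$$

The count $h_\sigma$ is odd exactly when $\sigma=-s_{j_1}\cdots s_{j_C}$. Since $C$ is even, exactly one center has $h=h_\sigma$. Take it as $\theta_i^\star$. The expected reward of $z_i$ is then

$$\delta\chi_i,\qquad \chi_i=\prod_{j\in J_i}s_j .$$

Every other center differs on $z_i$ by at least $2\alpha/C-2\delta\ge\Delta$. So for every $s$ and every choice of the sets $J_i$, this instance is tie-free and $(C,\Delta)$-clustered.

**Rewards from one noisy label.** We use rewards in $\{\pm1\}$, whose noise is 1-sub-Gaussian. Give user $i$ a tape $Y_i\in\{\pm1\}^L$. On the user's $l$-th visit, the arm $\pm z_i$ returns $\pm Y_{i,l}$. By a Chernoff bound, some user has more than $L$ visits with probability at most $Ne^{-T/(3N)}=o(1)$. The test rejects in that case.

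Let $f_\pm$ be the law of $L$ independent signs with mean $\pm\delta$, and let $\bar f=(f_++f_-)/2$. With $\lambda=\operatorname{artanh}\delta\le2\delta$ and $\Sigma(Y)=\sum_lY_l$,

$$f_\pm(Y)=\bar f(Y)\big(1\pm\tanh(\lambda\Sigma(Y))\big).$$

Put $\Psi(Y)=\operatorname{clip}(2\tanh(\lambda\Sigma(Y)))$. Given the label $\ell_i$, draw $Y\sim\bar f$. Use $Y$ as the tape with probability $(1+\ell_i\Psi(Y))/2$, and use $-Y$ otherwise. Since $\bar f$ is even and $\Psi$ is odd, the tape has law $\bar f\cdot(1+\ell_i\Psi)$. These probabilities are rational and computable in polynomial time.

In the null case, the tapes are independent with law $\bar f$ and independent of the arms. This is exactly a bandit whose signs $\chi_i$ are independent and uniform.

In the planted case, condition on $s$ and the sets $J_i$. Since $\mathbb E\ell_i=\chi_i/2$, the tapes are independent with laws $\bar f\cdot(1+\chi_i\Psi/2)$. This law agrees with $f_{\chi_i}$ wherever $|\lambda\Sigma|\le1/2$. By Hoeffding's inequality, with $\bar f$-probability at least $1-2N^{-2}$,

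$$|\lambda\Sigma|\le2\delta\big(L\delta+2\sqrt{L\log N}\big)\le\frac1{50\log N}+\frac25\le\frac12 .$$

The joint law of the tapes is therefore within total variation distance $2/N$ of their law in the clustered instance.

**The test.** Run the algorithm on this simulation with uniform arrivals. If it exceeds its time bound or fails to return an arm, play $z_{u_t}$ from then on. Let $R=\sum_ty_t/(\delta T)$, and accept with probability $(1+\operatorname{clip}R)/2$.

Write $x_t=a_tz_{u_t}$ and $\bar R=T^{-1}\sum_ta_t\chi_{u_t}\in[-1,1]$. In any bandit with means $\pm\delta\chi_i$, the noise terms are martingale differences, so

$$\mathbb E|\operatorname{clip}R-\bar R|\le\mathbb E|R-\bar R|\le\frac1{\delta\sqrt T}=o(1).$$

In both cases, the acceptance probability is thus $(1+\mathbb E\bar R)/2+o(1)$, where the expectation is taken in the corresponding bandit.

In the planted case, $\mathbb E\bar R=1-\operatorname{Reg}(T)/(\delta T)\ge1/2$. The test accepts with probability at least $3/4-o(1)$.

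In the null case, fix a round $t$ and an arrival sequence that exhausts no tape. Also fix the arms, the algorithm's coins and the tapes of all users other than $u_t$. Then $a_t$ is a function of the tape of $u_t$ alone. Since $\mathrm{KL}(f_+\|f_-)=2L\delta\lambda\le4L\delta^2$, Pinsker's inequality gives

$$\mathbb E[a_t\chi_{u_t}]\le\mathrm{TV}(f_+,f_-)\le\delta\sqrt{2L}=o(1).$$

The test accepts with probability at most $1/2+o(1)$.

Its advantage is therefore at least $1/4-o(1)$ for infinitely many $m$, contradicting Assumption 1. ∎
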